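\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[nocompress]{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\Crefname{assumption}{Assumption}{Assumptions}
\crefname{assumption}{Assumption}{Assumptions}

\newcommand{\bbe}{\mathbb{E}}
\newcommand{\bbp}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\mathrm{d}}
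\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Bayes Optimality of Estimate-then-Control\\
with Side Information and Arbitrary Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In stochastic optimal control with Markovian side information, the
estimate-then-control scheme repeatedly solves a Bellman equation in which the
posterior is frozen. Its usual justification is that the posterior
concentrates. We ask whether the scheme competes with the optimal
Bayes-adaptive controller when the model is too rich to be learned. For mixing
context chains, we prove that the average gap between the two vanishes
uniformly, over all bounded control problems and all Bayesian models with
bounded information per observation, if and only if the transition operator of
the chain is compact from $L^\infty$ to $L^2$. For transition densities bounded
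by $L$, the worst-case gap over $n$ stages has exact order
$\tau^2(\sqrt{\tau/k}+\sqrt{k/\tau})\sqrt{L/n}$, where $\tau$ is the effective
horizon and the equation is re-solved every $k$ stages. Neither the number of
contexts nor the dimension of the parameter enters.
\end{abstract}

\section{Introduction}

Many decisions are taken after observing side information, such as economic
indicators in portfolio selection or weather features in inventory control; see
\cite{Sadana} for the static theory. Milz, Shapiro, and Zhou \cite{MSZ} gave a
dynamic formulation in which the side information, or context, is a Markov
chain and the law of the randomness given the context is learned by Bayes'
rule. Their sequential estimate-then-control scheme, which extends \cite{SZLW},
freezes the current posterior, solves a Bellman equation with the resulting
predictive density, acts, and updates. Its appeal is that the posterior does not
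become part of the state, as it does in optimal Bayes-adaptive control
\cite{Rieder}.

The scheme is justified in \cite{MSZ,SZLW} by posterior concentration: in a
fixed parametric model, its value function converges to that of a controller who
knows the parameter. Recent limit theorems \cite{CIM} and regret bounds
\cite{WBG,WSSW,LCSD,MSR} for control with exogenous randomness also compare with
a controller who knows the distribution. A guarantee of this type must restrict
the size of the model. With rich side information there may be far more contexts
and parameters than observations, and then no method approaches that benchmark.
One can still compare the scheme with the best controller that has to learn.
This leads to our question: \emph{for which context chains is freezing the
posterior harmless, whatever the prior and the control problem?}

In economics, planning with frozen beliefs is called anticipated utility
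\cite{Kreps}, and Cogley and Sargent \cite{CS} found in numerical examples that
it approximates Bayesian decisions well. For finite Markov decision processes,
planning in the posterior mean model with an exploration bonus is analyzed in
\cite{KN,SSL}. Those bounds grow with the number of states and rely on
shrinking posterior variances. In machine learning, \cite{Wen} shows that
marginal predictions can be inadequate for decisions, while \cite{Osband}
observes that joint and marginal predictions are hard to tell apart on
independent high-dimensional inputs, and proves this for a model of independent
coins.

The closest mathematical precedent is the pinning lemma
\cite{Montanari,RT}: conditioning on randomly chosen coordinates of an arbitrary
distribution makes other randomly chosen coordinates nearly independent. Its
telescoping proof also underlies finite de Finetti theorems \cite{BGK} and
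parallel sampling \cite{AGR}, and we use it for our upper bound. Its
inverse square-root rate is known to be sharp \cite{JKR}. Barak, Raghavendra, and
Steurer \cite{BRS} showed that it also decorrelates neighboring vertices of a
graph with few large eigenvalues. In our setting the conditioning points are not
sampled independently. They form a single Markov trajectory, and the predictions
that matter are made on the continuation of that trajectory. The posterior is
therefore correlated with the points at which it is evaluated, which calls for a
different argument.

Our contributions are the following.
\begin{itemize}
\item We characterize the mixing context chains for which the scheme is
asymptotically Bayes optimal, uniformly over priors and control problems
(\Cref{thm:compact}). The criterion is compactness of the transition operator.
Fast mixing is not enough.
\item For chains with bounded transition density, we prove an explicit
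$n^{-1/2}$ bound on the gap (\Cref{thm:upper}). It needs no identifiability,
smoothness, or finite-dimensional parameter.
\item We show that this bound has the right order simultaneously in the sample
size, the density bound, the horizon, and the re-solving period
(\Cref{thm:lower}). In the worst case, re-solving after every observation loses
a factor $\sqrt\tau$ against re-solving once per effective horizon $\tau$.
\end{itemize}

\section{Problem Statement}

All spaces are standard Borel and all maps are measurable. The contexts
$\{\eta_t\}_{t\ge1}$ form a stationary Markov chain on $\HH$ with known kernel
$\varpi$ and marginal law $\nu$. A \emph{model} consists of a prior $p$ on a set
$\Theta$ and of densities $f(\xi|h,\theta)$ with respect to a $\sigma$-finite
measure $\dd\xi$ on $\Xi$. The parameter $\theta\sim p$ is independent of the
contexts. Given $\theta$ and all contexts, the $\xi_t$ are independent with
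densities $f(\cdot|\eta_t,\theta)$. The symbols $\bbp$ and $\bbe$ refer to this
joint law, so they include averaging over the prior. We write
\[
z_t\coloneqq(\eta_t,\xi_t),\qquad
\F_N\coloneqq\sigma(z_1,\dots,z_N),\qquad
\G_N\coloneqq\F_N\vee\sigma(\eta_{N+1}).
\]

A \emph{control problem} consists of a state space $\X$, a control set $\U$, an
initial state $x_1$, and dynamics and costs
\[
x_{t+1}=F(x_t,u_t,z_t),\qquad c_t=c(x_t,u_t,z_t)\in[0,1].
\]
The control $u_t$ must be $\G_{t-1}$-measurable. Costs are discounted by
$\gamma\in(0,1)$, and $\tau\coloneqq(1-\gamma)^{-1}$. In \cite{MSZ}, the set
$\HH$ is finite and $F$ and $c$ depend on $z_t$ only through $\xi_t$. We call
such $F$ and $c$ \emph{context-free}. For finite $\HH$, any problem can be put
in this form by appending a copy of $\eta_t$ to $\xi_t$.

\paragraph{The estimate-then-control scheme.}
Let $\mathsf p_N$ be the law of $\theta$ given $\F_N$, and let
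$f_N^h(\xi)\coloneqq\int f(\xi|h,\theta)\,\mathsf p_N(\dd\theta)$ be the
predictive density in context $h$. The Bayesian Bellman equation of \cite{MSZ}
is
\begin{equation}\label{eq:bellman}
V_N^*(x,h)=\min_{u\in\U}\int\Big[c(x,u,h,\xi)
+\gamma\int V_N^*\big(F(x,u,h,\xi),h'\big)\,\varpi(h,\dd h')\Big]
f_N^h(\xi)\,\dd\xi .
\end{equation}
We consider control problems for which \eqref{eq:bellman} has a bounded solution
and a minimizer $\pi_N^*$ that are jointly measurable in $(x,h)$ and the data.
This is automatic if $\U$ is finite. Fix a period $k\ge1$ and let
$m(N)\coloneqq k\lfloor N/k\rfloor$. The scheme uses the controls
\[
u_{N+1}=\pi^*_{m(N)}(x_{N+1},\eta_{N+1}),\qquad N=0,1,\dots.
\]
The case $k=1$ is the scheme of \cite{MSZ}; longer periods are mentioned in
\cite{SZLW}.

\paragraph{The gap to Bayes-adaptive control.}
Let $J_N\coloneqq\bbe[\sum_{t\ge1}\gamma^{t-1}c_{N+t}\,|\,\G_N]$ be the
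cost-to-go of the scheme. Let $J_N^*$ be the essential infimum of the same
conditional expectation over all admissible controls $u_{N+1},u_{N+2},\dots$,
starting from the state $x_{N+1}$ that the scheme has reached. Thus $J_N^*$ is
the optimal value of a controller who anticipates all future learning. We study
the average gap
\begin{equation}\label{eq:gap}
\Delta_{n,k}\coloneqq\frac1n\sum_{N=0}^{n-1}\bbe[J_N-J_N^*]\in[0,\tau].
\end{equation}

\paragraph{Information per observation.}
With $\KL$ denoting Kullback--Leibler divergence, define
\[
b_N(h)\coloneqq\int\KL\big(f(\cdot|h,\theta)\,\|\,f_N^h\big)\,
\mathsf p_N(\dd\theta),\qquad
B_N\coloneqq\bbe\int b_N\,\dd\nu,\qquad B\coloneqq B_0 .
\]
Then $B$ is the mutual information between $\theta$ and \emph{one} observation
$z_1$. We assume $B<\infty$. It is the only feature of the model that enters our
bounds.

\begin{example}
If $\Xi$ is finite, then $B\le\log|\Xi|$ for every prior. If
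$\xi_t=\chi(\eta_t,\theta)+\epsilon_t$ with independent
$\epsilon_t\sim\mathcal N(0,\Sigma)$, then
$B\le\frac12\bbe[\chi(\eta_1,\theta)^\top\Sigma^{-1}\chi(\eta_1,\theta)]$. Here
$\chi$ may be linear in any number of features, a neural network, or a Gaussian
process.
\end{example}

\begin{remark}
A bound on $B$ does not make the model learnable. Let the contexts be
independent and uniform on $\{1,\dots,K\}$, let $\theta$ be uniform on
$\{0,1\}^K$, let $\xi_t=\theta_{\eta_t}$, and let $c_t=\one_{\{u_t\ne\xi_t\}}$.
Then $B=\log2$, and a controller who knows $\theta$ pays nothing. For each fixed
$N$, however, $\bbe J_N^*\to\tau/2$ as $K\to\infty$.
\end{remark}

\section{Nonasymptotic bounds}

We first bound the gap by distances between predictive laws. We then find its
worst-case order for context chains with a bounded transition density.

\paragraph{Notation and terminology.}
We write $\TV(P,Q)\coloneqq\sup_A|P(A)-Q(A)|$ and denote mutual information by
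$I(\cdot\,;\cdot)$. We use the chain rule for $\KL$, Pinsker's inequality
$\TV^2\le\KL/2$, and the Donsker--Varadhan inequality
$\bbe_P\Psi\le\KL(P\|Q)+\log\bbe_Qe^\Psi$; see \cite{PW}. Two kinds of laws for
the future $(z_{N+1},z_{N+2},\dots)$ appear.
\begin{itemize}
\item $P_N$ is its conditional law given $\G_N$.
\item For $M\le N$, the frozen law $Q_{M,N}$ lets the contexts evolve by
$\varpi$ from $\eta_{N+1}$ and, given the contexts, draws the $\xi_{N+t}$
independently from $f_M^{\eta_{N+t}}$.
\end{itemize}
A superscript $T$ denotes the marginal on the first $T$ stages.

Let $\bar\F_N\coloneqq\F_N\vee\sigma(\eta_1,\eta_2,\dots)$. Future contexts
carry no information on $\theta$, so $\mathsf p_N$ is also the law of $\theta$
given $\bar\F_N$. Hence $\xi_{N+1}$ has density $f_N^{\eta_{N+1}}$ given
$\bar\F_N$, and $f_N^h$ is an $\bar\F_N$-martingale for each $h$. Writing
$f/f_M^h=(f/f_N^h)(f_N^h/f_M^h)$ inside the logarithm gives
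\begin{equation}\label{eq:compensation}
b_M(h)=\bbe\big[b_N(h)+\KL(f_N^h\|f_M^h)\,\big|\,\bar\F_M\big],\qquad M\le N.
\end{equation}
In particular, $B_N$ is nonincreasing and
\begin{equation}\label{eq:telescope}
\bbe\int\KL(f_N^h\|f_M^h)\,\nu(\dd h)=B_M-B_N .
\end{equation}

\subsection{Reduction to predictive laws}

Let $\hat V_N\coloneqq V^*_{m(N)}(x_{N+1},\eta_{N+1})$ be the value that the
scheme reports. For $N\ge0$ and $M\in k\mathbb N=\{k,2k,\dots\}$, define
\begin{align*}
d_N&\coloneqq\sum_{T\ge1}\gamma^{T-1}\,\bbe\,\TV(P_N^T,Q^T_{m(N),N}),\\
e_M&\coloneqq\sum_{T\ge1}\gamma^{T-1}\,\bbe\big[\TV(Q^T_{M,M},Q^T_{M-k,M})
+\TV(P_M^{T\wedge k},Q_{M,M}^{T\wedge k})\big].
\end{align*}

\begin{lemma}\label{lem:reduction}
For every control problem and every $N\ge0$,
\[
\bbe|\hat V_N-J_N^*|\le d_N
\quad\text{and}\quad
\bbe[J_N-J_N^*]\le2d_N+\sum_{M\in k\mathbb N,\,M>N}\gamma^{M-N}e_M .
\]
\end{lemma}

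\begin{proof}
Condition on $\G_N$. Under any policy, $c_{N+T}$ is a $[0,1]$-valued function of
$z_{N+1},\dots,z_{N+T}$. Hence the optimal values under two laws $P$ and $Q$
differ by at most $\sum_T\gamma^{T-1}\TV(P^T,Q^T)$. The optimal value is $J_N^*$
under $P_N$ and $V_M^*(x_{N+1},\eta_{N+1})$ under $Q_{M,N}$. This proves the
first bound. For $M\in k\mathbb N$, it also gives
\begin{equation}\label{eq:jump}
\bbe\big|\hat V_M-V^*_{M-k}(x_{M+1},\eta_{M+1})\big|
\le\sum_{T\ge1}\gamma^{T-1}\,\bbe\,\TV(Q^T_{M,M},Q^T_{M-k,M}).
\end{equation}

Now let $M=m(N)+k$ and $r=M-N\le k$. By \eqref{eq:bellman}, $\hat V_N$ is the
expectation under $Q_{m(N),N}$ of
\[
\sum_{T=1}^r\gamma^{T-1}c_{N+T}+\gamma^rV^*_{M-k}(x_{M+1},\eta_{M+1}),
\]
evaluated with the controls of the scheme. After $\eta_{M+1}$ is integrated out,
the last term is a function of $z_{N+1},\dots,z_M$ with values in
$[0,\gamma^r\tau]$, and $\gamma^r\tau=\sum_{T>r}\gamma^{T-1}$. Replacing
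$Q_{m(N),N}$ by $P_N$ therefore yields
\[
\bbe[J_N-\hat V_N]\le
\sum_{T\ge1}\gamma^{T-1}\,\bbe\,\TV(P_N^{T\wedge r},Q_{m(N),N}^{T\wedge r})
+\gamma^r\,\bbe\big[J_M-V^*_{M-k}(x_{M+1},\eta_{M+1})\big].
\]
The sum is at most $d_N$. We use \eqref{eq:jump} to replace $V^*_{M-k}$ by
$\hat V_M$, and repeat the step from $M,M+k,\dots$ with $r=k$. This gives
$\bbe[J_N-\hat V_N]\le d_N+\sum_{M\in k\mathbb N,\,M>N}\gamma^{M-N}e_M$. Adding
the first bound completes the proof.
\end{proof}

\subsection{Context chains with bounded transition density}

\begin{assumption}\label{ass:density}
There is $L\ge1$ such that $\varpi(h,A)\le L\nu(A)$ for all $h\in\HH$ and all
measurable $A\subset\HH$.
\end{assumption}

This is the condition used in smoothed online learning \cite{HRS}. Independent
contexts have $L=1$ in any dimension. If the context consists of a Markovian
regime with $L$ equally likely values and of features drawn afresh given the
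regime, the assumption holds with this $L$. Define
\[
\kappa\coloneqq\sqrt{\tau/k}+\sqrt{k/\tau}.
\]

\begin{theorem}[Upper bound]\label{thm:upper}
Let \Cref{ass:density} hold and let $n$ be a multiple of $k$. Then, for every
model and every control problem,
\[
\Delta_{n,k}\le3\,\tau^2\kappa\sqrt{LB/n}.
\]
Moreover, for $k=1$,
\begin{equation}\label{eq:value}
\frac1n\sum_{N=0}^{n-1}\bbe\big|V_N^*(x_{N+1},\eta_{N+1})-J_N^*\big|
\le\tau^2\sqrt{LB/(2n)} .
\end{equation}
\end{theorem}

\begin{proof}
Let $M\le N$. For $i\ge1$, the law of $\eta_{i+1}$ given $\F_i$ is at most
$L\nu$. The chain rule and \eqref{eq:telescope} give
\begin{align}
\bbe\,\KL(P_N^T\|Q_{M,N}^T)
&=\sum_{i=N}^{N+T-1}\bbe\,\KL(f_i^{\eta_{i+1}}\|f_M^{\eta_{i+1}})
\le LT(B_M-B_{N+T-1}),\label{eq:klP}\\
\bbe\,\KL(Q_{N,N}^T\|Q_{M,N}^T)
&=\sum_{i=N}^{N+T-1}\bbe\,\KL(f_N^{\eta_{i+1}}\|f_M^{\eta_{i+1}})
\le LT(B_M-B_N),\label{eq:klQ}
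\end{align}
where a term with $i=0$ vanishes. The increment $B_{i-1}-B_i$ contributes to
$B_{m(N)}-B_{N+T-1}$ only if $i-T+1\le N\le i+k-2$. Hence
$\sum_N(B_{m(N)}-B_{N+T-1})\le(T+k-2)B$. Set $\e\coloneqq\sqrt{LB/(2n)}$. Using
Pinsker's inequality, the Cauchy--Schwarz inequality, and
$\sum_T\gamma^{T-1}T=\tau^2$, we obtain
\[
\frac1n\sum_{N<n}d_N\le\e\sum_{T\ge1}\gamma^{T-1}\sqrt{T(T+k-2)}
\le\e\tau^2\sqrt{1+(k-2)/\tau}.
\]
With \Cref{lem:reduction}, this proves \eqref{eq:value}. For every $k$, the
right-hand side is at most $\e\tau^2\kappa$.

Since $\sum_T\gamma^{T-1}\sqrt T\le\tau^{3/2}$, the bounds \eqref{eq:klP} and
\eqref{eq:klQ} also give
\[
e_M\le\tau^{3/2}\sqrt{L/2}\,\big(\sqrt{B_{M-k}-B_M}+\sqrt{B_M-B_{M+k}}\big),
\]
so $(\sum_{M\in k\mathbb N}e_M^2)^{1/2}\le2\tau^{3/2}\sqrt{LB/2}$. When the
second bound of \Cref{lem:reduction} is summed over $N<n$, the coefficient of
$e_M$ is $\omega_M\coloneqq\sum_{N<n\wedge M}\gamma^{M-N}\le\tau$. For each
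$j\ge1$, exactly $n/k$ indices $N<n$ satisfy $N+j\in k\mathbb N$. Thus
$\sum_M\omega_M\le n\tau/k$ and $\sum_M\omega_M^2\le n\tau^2/k$, and therefore
\[
\frac1n\sum_{M\in k\mathbb N}\omega_Me_M\le2\e\tau^{5/2}k^{-1/2}
\le2\e\tau^2\kappa .
\]
We conclude that $\Delta_{n,k}\le4\e\tau^2\kappa\le3\tau^2\kappa\sqrt{LB/n}$.
\end{proof}

The proof does not use the law of $\eta_1$, so it also covers the deterministic
initial context of \cite{MSZ}.

\begin{remark}
The average over $N$ in \eqref{eq:value} cannot be dropped. Fix $N$, let
$\theta$ and the contexts be independent and uniform on $\mathbb F_2^{N+1}$, and
let $\xi_t=\theta^\top\eta_t$. Then $L=1$ and $B\le\log2$. With probability at
least $1/2$, the first $N$ observations leave exactly two candidates for
$\theta$, and these disagree on half of the contexts. Let the state record the
history, and charge cost $1$ at stage $N+2$ if no parameter fits
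$z_1,\dots,z_{N+2}$. Then $J_N^*=0$, whereas
$\bbe V_N^*(x_{N+1},\eta_{N+1})\ge\gamma/16$.
\end{remark}

The next result shows that \Cref{thm:upper} is sharp, already for Gaussian
linear regression. Its condition on $n$ says only that the rate does not exceed
the trivial bound $\tau$.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $C_0>0$ with the following property. Let
$\tau\ge2$, let $k,L\ge1$ be integers, and let $n\ge L\tau^2\kappa^2$ be a
multiple of $k$. Then there are a finite irreducible aperiodic context chain
satisfying \Cref{ass:density}, a Gaussian linear regression model with
$B=\frac12\log2$, and a control problem with at most three controls such that
\[
\Delta_{n,k}\ge C_0\,\tau^2\kappa\sqrt{L/n}.
\]
\end{theorem}

The proof is in \Cref{app:lower}. Its control problems are built for the
purpose, and their state records the history. The two terms of $\kappa$ have
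different causes. If $k\ge\tau$, the scheme misses opportunities because its
posterior is stale. If $k<\tau$, it makes a commitment that looks fair under the
frozen posterior, pays to cancel it after the next update, and then commits
again. Consequently, for $B=\frac12\log 2$ and small $\delta$, the number of
stages needed to guarantee $\Delta_{n,k}\le\delta\tau$ has order
$L\tau^3/\delta^2$ for $k=1$, but only $L\tau^2/\delta^2$ for
$k=\lceil\tau\rceil$.

\section{Characterization of the context chains}

We now remove \Cref{ass:density}. To cover both a single chain on a general
space and finite chains of growing size, we consider a family $\C$ of stationary
context chains. For each chain, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$
refer to $L^2(\nu)$, and $(\varpi g)(h)\coloneqq\int g(h')\,\varpi(h,\dd h')$.

\begin{assumption}\label{ass:mixing}
The coefficients
$\beta(j)\coloneqq\sup_{\C}\int\TV(\varpi^j(h,\cdot),\nu)\,\nu(\dd h)$ tend to
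zero as $j\to\infty$.
\end{assumption}

For a single stationary chain, this holds if the chain is irreducible and
aperiodic \cite[Chapter~13]{MT}.

\begin{definition}
Let $\mathcal K\coloneqq\{\varpi g:|g|\le1\}$. An $\e$-net is a subset of
$\mathcal K$ that contains a point within $L^2(\nu)$-distance $\e$ of each
element of $\mathcal K$. The family $\C$ is \emph{uniformly compact} if, for
every $\e>0$, its chains have $\e$-nets of uniformly bounded size.
\end{definition}

For a single chain, this means that
$\varpi\colon L^\infty(\nu)\to L^2(\nu)$ is a compact operator.

\begin{theorem}\label{thm:compact}
Let \Cref{ass:mixing} hold, and fix $\gamma\in(0,1)$ and $k\ge1$. The following
are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item The family $\C$ is uniformly compact.
\item For every $\bar B<\infty$, we have $\Delta_{n,k}\to0$ as $n\to\infty$,
uniformly over the chains in $\C$, the models with $B\le\bar B$, and the control
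problems.
\item We have $\Delta_{n,k}\to0$ uniformly over the chains in $\C$, the models
with $|\Xi|=2$ and finite $\Theta$, and the context-free control problems with
finite $\X$ and $\U$.
\end{enumerate}
Under \textup{(i)}, also $n^{-1}\sum_{N<n}\bbe|\hat V_N-J_N^*|\to0$, uniformly
as in \textup{(ii)}.
\end{theorem}

The theorem asserts no rate. Before proving it, we illustrate the criterion.

\begin{example}
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item A kernel with a density with respect to $\nu$ is compact. Indeed, a
sequence $|g_i|\le1$ has a weak-$*$ convergent subsequence, along which
$\varpi g_i$ converges pointwise and hence in $L^2(\nu)$. This covers stable
first-order vector autoregressions with nondegenerate Gaussian noise, whose
densities with respect to $\nu$ are in general unbounded.
\item Let the context stay unchanged with probability $1/2$ and otherwise be
redrawn uniformly from $K$ points. Then $\beta(j)\le2^{-j}$. Since
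$\varpi g=g/2$ for centered $g$, the family obtained by varying $K$ is not
uniformly compact.
\item Let $\eta_t=(y_{t-1},y_t)$ with $y_t$ independent and uniform on $[0,1]$.
Then $\beta(2)=0$. But $\varpi$ acts isometrically on functions of the first
coordinate, so it is not compact. Thus the guarantee holds for the contexts
$y_t$ and is lost when one lag is added.
\end{enumerate}
\end{example}

Clearly (ii) implies (iii). To show that (i) implies (ii), we start from
\eqref{eq:telescope}, by which the predictive density changes little on average
over $\nu$. We must rule out that the change is concentrated on the contexts
that the chain is about to visit. The idea is that the predictive density can be
approximated by an object carrying only $O(n)$ nats of information about $n$
contexts, and that under compactness this is too little for such concentration.

\subsection{A law of large numbers for data-dependent functions}

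We first show that frequent visits to a small set have very small probability.

\begin{lemma}\label{lem:small}
Let $\C$ be uniformly compact, $\e\in(0,1)$, and $\lambda>0$. There is
$\alpha\in(0,1)$ such that every chain in $\C$ has a set $\Omega\subset\HH$ with
$\nu(\Omega^c)\le\e$ and
\[
\bbe\exp\Big(\lambda\sum_{t=1}^w\one_A(\eta_t)\Big)\le2^w
\quad\text{for all $w\ge1$ and all $A\subset\Omega$ with $\nu(A)\le\alpha$.}
\]
\end{lemma}

The proof is in \Cref{app:small}. We combine the lemma with the mutual
information method for bounding selection bias \cite{RZ,XR}. Its usual
sub-Gaussian form needs $o(w)$ nats for a sample of size $w$. Compactness allows
any constant multiple of $w$.

\begin{lemma}\label{lem:lln}
Let $\C$ be uniformly compact and satisfy \Cref{ass:mixing}. For all $C,\e>0$
there is $w_0$ such that the following holds for all chains in $\C$, all
$w\ge w_0$, and all $M\ge0$. If $Z$ is a random element with
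$I(Z;\eta_{M+1},\dots,\eta_{M+w})\le Cw$, and $G_Z(h)\in[0,1]$ is a measurable
function of $(Z,h)$, then
\[
\frac1w\sum_{t=M+1}^{M+w}\bbe\,(\varpi G_Z)(\eta_t)
\le\bbe\int G_Z\,\dd\nu+\e .
\]
\end{lemma}

\begin{proof}
It suffices to prove the bound with $7\e$ in place of $\e$, for $\e<1$. Let
$\lambda\coloneqq(C+\log2)/\e$, and take $\alpha$ and $\Omega$ from
\Cref{lem:small}. Let $\phi_1,\dots,\phi_r$ be an $\e\sqrt\alpha$-net, with $r$
bounded over $\C$, and let $\phi_Z$ be the first of its elements nearest to
$\varpi G_Z$. By Chebyshev's inequality, the set
$A_Z\coloneqq\Omega\cap\{|\varpi G_Z-\phi_Z|>\e\}$ has $\nu(A_Z)\le\alpha$.
Moreover,
\begin{equation}\label{eq:split}
\varpi G_Z\le\phi_Z+\e+2\cdot\one_{\Omega^c}+2\cdot\one_{A_Z}.
\end{equation}
We average \eqref{eq:split} along $\eta_{M+1},\dots,\eta_{M+w}$ and take
expectations.

The average of each $\phi_l$ has variance at most
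$w^{-1}(1+4\sum_{j=1}^w\beta(j))$, which tends to zero. For large $w$, the
expected maximum over $l\le r$ of the deviations from $\int\phi_l\,\dd\nu$ is
thus at most $\e$. By invariance of $\nu$, we also have
$\int\phi_Z\,\dd\nu\le\int G_Z\,\dd\nu+\e$. So the first term of
\eqref{eq:split} contributes at most $\bbe\int G_Z\,\dd\nu+2\e$. The next two
contribute at most $3\e$. For the last, we apply the Donsker--Varadhan
inequality to the joint law of $Z$ and the $w$ contexts and to the product of
its two marginals. By \Cref{lem:small},
\[
\lambda\,\bbe\sum_{t=M+1}^{M+w}\one_{A_Z}(\eta_t)\le Cw+w\log2=\lambda\e w,
\]
so this term contributes at most $2\e$.
\end{proof}

\subsection{Sufficiency of compactness}

Given the whole process $\{z_t\}$, draw $\theta_N^1,\dots,\theta_N^R$
independently from $\mathsf p_N$, and independently for different $N$. Let
$\tilde f_N^h\coloneqq R^{-1}\sum_{i=1}^Rf(\cdot|h,\theta_N^i)$. The next lemma
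is a standard soft covering estimate; see \cite{Cuff}.

\begin{lemma}\label{lem:sample}
Let $B\le\bar B$, $R\ge2$, and $\e_R\coloneqq R^{-1/4}+2(\bar B+1)/\log R$. Let
$\mu$ be $\nu$ or $\varpi(\eta_t,\cdot)$ for some $t\ge1$. Then, for every $N$,
\[
\bbe\int\TV(\tilde f_N^h,f_N^h)\,\mu(\dd h)\le\e_R .
\]
\end{lemma}

\begin{proof}
Condition on $\bar\F_N$, fix $h$, and let
$\Lambda\coloneqq f(\xi|h,\theta)/f_N^h(\xi)$. We split $f(\xi|h,\theta)$
according to whether $\Lambda\le\sqrt R$. For fixed $\xi$, the variance of
$\Lambda\one_{\{\Lambda\le\sqrt R\}}$ under $\mathsf p_N$ is at most $\sqrt R$.
So this part has expected $L^1$ sampling error at most $R^{-1/4}$. The error of
the other part is at most twice the probability of $\{\Lambda>\sqrt R\}$ under
$\mathsf p_N(\dd\theta)f(\xi|h,\theta)\,\dd\xi$. Under this law, $\log\Lambda$
has mean $b_N(h)$, and its negative part is at most $1/\Lambda$, which has mean
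at most $1$. By Markov's inequality, the conditional expectation of
$\TV(\tilde f_N^h,f_N^h)$ is at most $R^{-1/4}+2(b_N(h)+1)/\log R$. Finally,
$\mu$ is $\bar\F_0$-measurable, so \eqref{eq:compensation} and stationarity give
$\bbe\int b_N\,\dd\mu\le\bbe\int b_0\,\dd\mu=B$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:compact}, \textup{(i)}$\Rightarrow$\textup{(ii)}]
For $M\le N$, let
$\delta_{M,N}\coloneqq\bbe\,\TV(f_N^{\eta_{N+1}},f_M^{\eta_{N+1}})$. Changing
one conditional density at a time gives
$\bbe\,\TV(P_N^T,Q^T_{M,N})\le\sum_{i=N}^{N+T-1}\delta_{M,i}$. The distance
between $Q^T_{M,M}$ and $Q^T_{M-k,M}$ is at most the sum of their distances to
$P_M^T$. Now truncate the geometric series in \Cref{lem:reduction}. For each
$\e>0$, we find $C'$ and $\ell'$, depending only on $(\e,\gamma,k)$, such that
$d_N$ and $\bbe[J_N-J_N^*]$ are both at most $\e+C'\sum\delta_{M,M'}$, where the
sum is over $0\le M<M'$ within distance $\ell'$ of $N$. Hence (ii) and the last
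assertion of the theorem follow if, for each fixed $\ell\ge1$,
\begin{equation}\label{eq:goal}
\frac1n\sum_{N=\ell}^n\delta_{N-\ell,N}\to0
\quad\text{uniformly over $\C$ and the models with $B\le\bar B$.}
\end{equation}

Fix $\e>0$ and integers $q,R\ge2$. Let $w\coloneqq\lceil n/q\rceil$ and
$M\in\{0,w,\dots,(q-1)w\}$. Define
\[
Z\coloneqq(\theta_M^i,\theta_{M+w}^i)_{i\le R},\qquad
G_Z(h)\coloneqq\TV(\tilde f^h_{M+w},\tilde f^h_M).
\]
For $M\le i\le M+w$, the martingale property and Jensen's inequality give
\[
\bbe[\TV(f_i^h,f_M^h)\,|\,\bar\F_0]\le\bbe[\TV(f_{M+w}^h,f_M^h)\,|\,\bar\F_0].
\]
Let $M+\ell\le N\le M+w$. Using this with $i=N$ and $i=N-\ell$, and then
\Cref{lem:sample}, we obtain
\begin{equation}\label{eq:window}
\begin{aligned}
\delta_{N-\ell,N}&=\bbe\int\TV(f_N^h,f_{N-\ell}^h)\,\varpi(\eta_N,\dd h)\\
&\le2\,\bbe\int\TV(f_{M+w}^h,f_M^h)\,\varpi(\eta_N,\dd h)
\le2\,\bbe\,(\varpi G_Z)(\eta_N)+4\e_R .
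\end{aligned}
\end{equation}
The same function $G_Z$ thus serves the whole window.

Next we bound the information in $Z$. By the chain rule and
\eqref{eq:compensation},
\[
\bbe\,\KL(\mathsf p_N\|p)=I(\theta;z_1,\dots,z_N)
=\sum_{i=1}^N\bbe\,b_{i-1}(\eta_i)\le NB .
\]
Given $\{z_t\}$, the law of $Z$ is a product of $R$ copies each of $\mathsf p_M$
and $\mathsf p_{M+w}$. Mutual information is at most the expected divergence of
this conditional law from the fixed law $p^{\otimes2R}$. Therefore
$I(Z;\{z_t\})\le2Rq\bar Bw$. We apply \Cref{lem:lln} with $C=2Rq\bar B$, followed
by \Cref{lem:sample}, Pinsker's inequality, and \eqref{eq:telescope}. For all
$n$ beyond a threshold that depends only on $(\C,\e,q,R,\bar B)$,
\[
\frac1w\sum_{N=M+1}^{M+w}\bbe\,(\varpi G_Z)(\eta_N)
\le\sqrt{(B_M-B_{M+w})/2}+2\e_R+\e .
\]
Sum \eqref{eq:window} over the $q$ windows, and bound each of the at most
$q\ell$ omitted terms by $1$. This gives
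\[
\sum_{N=\ell}^n\delta_{N-\ell,N}
\le q\ell+2qw\Big(\sqrt{\bar B/(2q)}+4\e_R+\e\Big).
\]
Since $qw/n\to1$, and $q$, $R$, and $\e$ are arbitrary, \eqref{eq:goal} follows.
\end{proof}

\subsection{Necessity of compactness}

Without compactness, there are arbitrarily many nearly orthogonal functions of
the context, each of which is correlated over a short lag.

\begin{lemma}\label{lem:ramsey}
If $\C$ is not uniformly compact, there is $a\in(0,1)$ with the following
property. For every integer $D\ge1$ there are a chain in $\C$, a lag
$\ell\in\{1,2\}$, a sign $\varsigma\in\{-1,1\}$, and functions
$\psi_1,\dots,\psi_D\colon\HH\to[-1,1]$ such that
\[
|\langle\psi_i,\psi_j\rangle|\le1/D\quad(i\ne j)
\qquad\text{and}\qquad
\varsigma\langle\psi_i,\varpi^\ell\psi_i\rangle\ge8a\quad(i\le D).
\]
\end{lemma}

The proof is in \Cref{app:ramsey}.

\begin{proof}[Proof of \Cref{thm:compact}, \textup{(iii)}$\Rightarrow$\textup{(i)}]
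Suppose that (i) fails, and take $a$ from \Cref{lem:ramsey}. Fix $j\ge1$ with
$\beta(j)\le a^2/4$. Given $n$, apply the lemma with $D$ so large that
$(3^n/D)^{1/2}\le a^2/4$. Let $\theta=(i,\sigma)$ be uniform on
$\{1,\dots,D\}\times\{-1,1\}$, and let $\xi\in\{-1,1\}$ have mean
$\sigma\psi_i(h)/2$ in context $h$. Then
\begin{equation}\label{eq:corr}
\bbe[\varsigma\,\xi_t\xi_{t+\ell}]
=\frac1{4D}\sum_{i=1}^D\varsigma\langle\psi_i,\varpi^\ell\psi_i\rangle\ge2a
\quad\text{for all }t.
\end{equation}
All likelihoods lie in $[1/4,3/4]$, so every atom of $\mathsf p_M$ has mass at
most $3^M/(2D)$. The mean of $f_M^h$ is thus
$\mu_M(h)=\frac12\sum_i\alpha_i\psi_i(h)$ with $|\alpha_i|\le3^M/(2D)$ and
$\sum_i|\alpha_i|\le1$. Near-orthogonality gives $\|\mu_M\|^2\le3^M/D$ for all
data. Since $\mu_0=0$ and $\mu_M$ is $\F_M$-measurable,
\begin{equation}\label{eq:flat}
\bbe|\mu_M(\eta_{N+j})|\le(3^n/D)^{1/2}+\beta(j)\le a^2/2,\qquad M\le N<n.
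\end{equation}

Let $\U=\{0,1\}$. The control $u_{N+1}=1$ places a bet that is settled at stage
$N+j+\ell$, whose cost is
\[
\tfrac12+\tfrac14u_{N+1}(a-S_N),\qquad
S_N\coloneqq\varsigma\,\xi_{N+j}\xi_{N+j+\ell}.
\]
The stages before $j+\ell$ cost $1/2$. The state stores the pending bets and the
last two values of $\xi$, so the problem is finite and context-free. Bets do not
interact. Hence the scheme bets at stage $N+1$ only if $S_N$ has mean at least
$a$ under $Q_{m(N),N}$. This mean is at most
$\bbe[\,|\mu_{m(N)}(\eta_{N+j})|\,|\,\G_N]$, so \eqref{eq:flat} and Markov's
inequality give $\bbp(u_{N+1}=1)\le a/2$.

Compare the scheme with the controller who bets at stage $N+1$ and afterwards
uses the controls of the scheme. By \eqref{eq:corr} and $S_N-a\le1$,
\[
\bbe[J_N-J_N^*]\ge\tfrac14\gamma^{j+\ell-1}\,\bbe[(1-u_{N+1})(S_N-a)]
\ge\gamma^{j+1}a/8,\qquad N<n.
\]
Thus $\Delta_{n,k}\ge\gamma^{j+1}a/8$. This bound does not depend on $n$, so
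(iii) fails.
\end{proof}

\appendix
\crefalias{section}{appendix}

\section{Proof of \texorpdfstring{\Cref{thm:lower}}{the lower bound}}
\label{app:lower}

We write $\gtrsim$ for an inequality that holds up to a positive absolute
constant. Let $T\coloneqq\lceil\tau\rceil$ and $s\coloneqq\lceil56n/L\rceil$.
From $\tau\ge2$ and $n/L\ge\tau^3/k+k\tau+2\tau^2$, we have
\begin{equation}\label{eq:sizes}
\gamma^T\ge1/8,\qquad k+T\le n/L,\qquad T\le n/2,\qquad
Tk\le s,\qquad\tau^3/k\le s .
\end{equation}

The context is $\eta_t=(a_t,y_t)\in\{1,\dots,L\}\times\{-1,1\}^s$. At each stage
the regime $a_t$ is redrawn uniformly with probability
$\lambda\coloneqq1/(4(k+T))$, and is otherwise unchanged. The features $y_t$ are
independent, uniform, and independent of the regimes. Then $\nu$ is uniform and
\Cref{ass:density} holds. Let $\theta_1,\dots,\theta_L$ be independent
$\mathcal N(0,I_s/s)$ vectors, and let
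\[
\xi_t=\theta_{a_t}^\top y_t+\epsilon_t,\qquad\epsilon_t\sim\mathcal N(0,1).
\]
Then $B=\frac12\log2$. Given $\bar\F_N$, the vectors $\theta_a$ are independent
and Gaussian, with means $\hat\theta_{a,N}$ and covariances
\[
\Sigma_{a,N}=\Big(sI_s+\sum_{i\le N:\,a_i=a}y_iy_i^\top\Big)^{-1}\preceq I_s/s .
\]
For $h=(a,y)$, the density $f_N^h$ is Gaussian with mean
$\mu_N(h)=\hat\theta_{a,N}^\top y$ and variance in $[1,2]$. These formulas
define $P_N$ and $Q_{M,N}$ for every history.

We first construct a payment that is fair under an old posterior and has
positive mean under a newer one.

\begin{lemma}\label{lem:bet}
For $0\le M\le N$, there is a function $\zeta_{M,N}\in[-1,1]$ of
$z_1,\dots,z_{N+T}$ that, for every history, has mean $0$ under $Q_{M,N}$ and a
common mean $\rho_{M,N}\ge0$ under $P_N$ and $Q_{N,N}$. There is an absolute
constant $\delta_0>0$ such that, if $N\le3n$ and $1\le N-M\le k$, then
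\[
\bbp\big(\rho_{M,N}\ge\delta_0\sqrt{T(N-M)/s}\big)\ge\delta_0 .
\]
\end{lemma}

\begin{proof}
Let $v_t\coloneqq\mu_N(\eta_{N+t})-\mu_M(\eta_{N+t})$ and
$Y\coloneqq\sum_{t=1}^Tv_t^2$. Define
\[
A\coloneqq\Big\{\sum_{t=1}^Tv_t\big(\xi_{N+t}-\mu_N(\eta_{N+t})\big)>0\Big\},
\qquad
\zeta_{M,N}\coloneqq\one_A-Q_{M,N}(A\,|\,\eta_{N+1},\dots,\eta_{N+T}).
\]
If $Y=0$, then $\zeta_{M,N}=0$. Otherwise, given the contexts, the sum defining
$A$ is a nondegenerate centered Gaussian under $P_N$ and under $Q_{N,N}$. Under
$Q_{M,N}$, it is Gaussian with mean $-Y$ and variance at most $2Y$. This proves
the assertions about the means, with
\begin{equation}\label{eq:rho}
\rho_{M,N}\ge\bbe\big[\Phi(\sqrt{Y/2})-\tfrac12\,\big|\,\G_N\big],
\end{equation}
where $\Phi$ is the standard normal distribution function.

Let $j\coloneqq N-M\in[1,k]$ and $N\le3n$. Let $\mathcal E$ be the event that
$a_{M+1}=\dots=a_{N+T}$ and that this regime occurs at most $s/2$ times among
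$a_1,\dots,a_N$. The first condition fails with probability at most
$\lambda(k+T)=1/4$. The expected number of $i\le N$ with $a_i=a_{N+1}$ is at
most $N/L+1/\lambda\le7n/L\le s/8$. Hence $\bbp(\mathcal E)\ge1/2$.

Condition on a regime sequence in $\mathcal E$, and drop the common regime from
the notation. For $i\le N$, the matrix $\Sigma_i$ has eigenvalue $1/s$ with
multiplicity at least $s/2$. For $M<i\le N$, the Sherman--Morrison formula gives
\[
\tr(\Sigma_{i-1}-\Sigma_i)
=\frac{\|\Sigma_{i-1}y_i\|_2^2}{1+y_i^\top\Sigma_{i-1}y_i}.
\]
This is at most $1/s$, and its mean is at least
$\frac12\bbe\tr\Sigma_{i-1}^2\ge1/(4s)$. Given the contexts,
$\Gamma\coloneqq\hat\theta_N-\hat\theta_M$ is a centered Gaussian vector with
covariance $\Sigma_M-\Sigma_N$. Therefore
$\bbe\|\Gamma\|_2^2\ge j/(4s)$ and $\bbe\|\Gamma\|_2^4\le3(j/s)^2$. Since
$v_t=\Gamma^\top y_{N+t}$ with $y_{N+t}$ independent of $\Gamma$,
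\[
\bbe Y\ge Tj/(4s),\qquad\bbe Y^2\le3T^2\,\bbe\|\Gamma\|_2^4\le9(Tj/s)^2 .
\]
By the Paley--Zygmund inequality, $Y\ge Tj/(8s)$ with probability at least
$1/576$. Without the conditioning, this probability is at least
$p_0\coloneqq1/1152$. So $\bbp(Y\ge Tj/(8s)\,|\,\G_N)\ge p_0/2$ with probability
at least $p_0/2$. As $Tj\le s$, the claim follows from \eqref{eq:rho}.
\end{proof}

\begin{proof}[Proof of \Cref{thm:lower}]
In both problems below, the state is the list of past observations and controls,
and all costs not specified are zero. Let $\e\in(0,1/2)$. The costs lie in
$[-1,1]$; mapping them affinely to $[0,1]$ halves the gap and leaves the scheme
unchanged.

\emph{Case $k\ge\tau$.} The controller may wait, or accept an offer once.
Accepting at stage $N+1$ costs $\e$ at that stage and $-\zeta_{m(N),N}$ at every
stage after $N+T$. Under $Q_{m(N),N}$, accepting has expected cost $\e$, while
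waiting forever costs $0$. So the scheme never accepts, and $J_N=0$. On the
other hand, $J_N^*\le\e-\gamma^T\tau\rho_{m(N),N}$. Since $k\ge2$, at least a
third of the indices $N<n$ satisfy $N-m(N)\ge k/2$. By \Cref{lem:bet}, for small
$\e$,
\[
\Delta_{n,k}\gtrsim\tau\sqrt{Tk/s}\gtrsim\tau^2\kappa\sqrt{L/n}.
\]

\emph{Case $k<\tau$.} For $M\in k\mathbb N$, define the fee
$\phi_M\coloneqq\min\{1,\tau\rho_{M-k,M}/(8k)\}$. Decisions are taken at the
stages $M+1$, beginning with $M=k$, and there are three controls.
\begin{itemize}[nosep]
\item \emph{Renew}: pay $\phi_M$ at each of the stages $M+1,\dots,M+k$, and
decide again at stage $M+k+1$.
\item \emph{Quit}: pay the same fees, pay $2\e$ at stage $M+k+1$, and make no
further decisions.
\item \emph{Settle}: pay $\e$ now and $\zeta_{M-k,M}$ at every stage after
$M+T$, and make no further decisions.
\end{itemize}
Let $\bar\phi_M\le k\phi_M\le\gamma^T\tau\rho_{M-k,M}$ be the discounted total
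of the $k$ fees. Under $Q_{M,M}$, quitting costs $\bar\phi_M+2\gamma^k\e$, and
settling costs $\e+\gamma^T\tau\rho_{M-k,M}$. The law $Q_{M,M}$ conditioned on
$\G_{M+k}$ is $Q_{M,M+k}$, under which $\zeta_{M,M+k}$ has mean zero. So renewing
now and settling at the next decision costs $\bar\phi_M+\gamma^k\e$, which is
strictly less than both alternatives. Hence the scheme always renews.

A controller who takes over at stage $N+1$ and quits at the first opportunity
pays no fee after stage $N+2k$. Since $k\le T$ and $n+3T\le3n$,
\[
\bbe[J_N-J_N^*]\ge T\gamma^{3T}
\min_{M\in k\mathbb N,\,M\le3n}\bbe\phi_M-2\e,\qquad N<n.
\]
By \Cref{lem:bet} and \eqref{eq:sizes},
$\bbe\phi_M\gtrsim\min\{1,(\tau/k)\sqrt{Tk/s}\}\ge\tau^{3/2}/\sqrt{ks}$. For
small $\e$, we conclude that
\[
\Delta_{n,k}\gtrsim\tau^{5/2}/\sqrt{ks}\gtrsim\tau^2\kappa\sqrt{L/n}.\qedhere
\]
\end{proof}

\section{Proof of \texorpdfstring{\Cref{lem:small}}{the small-set lemma}}
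\label{app:small}

The first step below is an elementary substitute for the little Grothendieck
theorem \cite{Pisier}. The second is a standard level-set interpolation.

\begin{proof}[Proof of \Cref{lem:small}]
Let $\sigma\coloneqq e^{-4\lambda}/4$. Choose $r$ so that every chain in $\C$
has an $(\e\sigma/2)$-net $\phi_1,\dots,\phi_r$, and let
$\alpha\coloneqq(\e\sigma/2)^2/r$. Call a set $E$ \emph{heavy} if
$0<\nu(E)\le\alpha$ and $\|\varpi\one_E\|^2>\sigma\nu(E)$. Take a maximal family
of disjoint heavy sets $E_i$, which is countable, and let $\Omega$ be the
complement of their union.

Let $g\coloneqq\sum_i\pm\one_{E_i}$ with independent fair signs. Then
$\bbe\|\varpi g\|^2=\sum_i\|\varpi\one_{E_i}\|^2\ge\sigma\nu(\Omega^c)$. Since
$|\phi_l|\le1$ and $\nu$ is invariant,
$|\langle\varpi\one_{E_i},\phi_l\rangle|\le\nu(E_i)$, and so
$\bbe\langle\varpi g,\phi_l\rangle^2\le\sum_i\nu(E_i)^2\le\alpha$. The net
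property gives
$\|\varpi g\|^2\le\e\sigma/2+\max_l|\langle\varpi g,\phi_l\rangle|$. Hence
\[
\sigma\nu(\Omega^c)\le\e\sigma/2+\sqrt{r\alpha}=\e\sigma .
\]

Now let $A\subset\Omega$ with $\nu(A)\le\alpha$. By maximality, no subset of $A$
is heavy. Let $g\in L^2(\nu)$ be nonnegative and vanish outside $A$, and let
$A_u\coloneqq\{g>u\}$. For $0<u<v$,
\[
\langle\varpi\one_{A_u},\varpi\one_{A_v}\rangle
\le\min\{\nu(A_v),\,\sigma\nu(A_u)\}.
\]
We use the first bound if $u<\sqrt\sigma\,v$ and the second otherwise. Since
$g=\int_0^\infty\one_{A_u}\,\dd u$,
\[
\|\varpi g\|^2\le2\int_0^\infty\sqrt\sigma\,v\,\nu(A_v)\,\dd v
+2\int_0^\infty\frac u{\sqrt\sigma}\,\sigma\nu(A_u)\,\dd u
=2\sqrt\sigma\,\|g\|^2=e^{-2\lambda}\|g\|^2 .
\]
As $|\varpi g|\le\varpi|g|$, the same bound holds without the sign condition.
Thus the operator
$Sg\coloneqq\varpi(e^{\lambda\one_A}g)=\varpi g+(e^\lambda-1)\varpi(\one_Ag)$
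has norm at most $2$ on $L^2(\nu)$. By stationarity, the expectation in the
lemma equals $\langle1,S^w1\rangle\le2^w$.
\end{proof}

\section{Proof of \texorpdfstring{\Cref{lem:ramsey}}{the extraction lemma}}
\label{app:ramsey}

\begin{proof}[Proof of \Cref{lem:ramsey}]
A maximal $\delta$-separated subset of $\mathcal K$ is a $\delta$-net. So there
is $\delta\in(0,1)$ such that, for arbitrarily large $R$, some chain in $\C$ has
functions $|g_1|,\dots,|g_R|\le1$ with $\|\varpi g_i-\varpi g_j\|\ge\delta$ for
$i\ne j$. Let $a\coloneqq\delta^2/160$. Define $S_0g\coloneqq g$ and
$S_\pm g\coloneqq(\varpi g\pm g)/2$. These three linear maps preserve the bound
$|g|\le1$, and expanding the inner products shows that
\begin{equation}\label{eq:polar}
\|\varpi g\|^2=2\langle S_+g,\varpi S_+g\rangle
-2\langle S_-g,\varpi S_-g\rangle-\langle S_0g,\varpi^2S_0g\rangle .
\end{equation}

Partition $[-1,1]$ into intervals of length $1/D$. Color each pair $\{i,j\}$ by
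the three intervals that contain $\langle Sg_i,Sg_j\rangle$ for
$S\in\{S_0,S_+,S_-\}$. The number of colors depends only on $D$. For large $R$,
Ramsey's theorem gives $12D$ indices, say $1,\dots,12D$, all of whose pairs have
the same color. Let $u_i\coloneqq(g_{2i}-g_{2i-1})/2$ for $i\le6D$. Then
$|u_i|\le1$, and $|\langle Su_i,Su_j\rangle|\le1/D$ for $i\ne j$ and each of the
three maps $S$.

Since $\|\varpi u_i\|^2\ge\delta^2/4$, one of the three inner products in
\eqref{eq:polar} with $g=u_i$ has absolute value at least $\delta^2/20=8a$. For
at least $D$ of the indices $i$, this happens with the same map $S$ and the same
sign $\varsigma$. The corresponding functions $Su_i$ have the required
properties, with $\ell=2$ if $S=S_0$ and $\ell=1$ otherwise.
\end{proof}

\end{document}
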